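# The Value of a Visiting Order: Matching Bounds for Deterministic Incremental Gradient Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic variants of the stochastic average gradient (SAG) method are usually analyzed in terms of one Lipschitz constant and the largest delay. We consider $n$ smooth convex components with individual constants $L_i$, visited in an arbitrary order after one initial pass. For every order we determine, up to a universal factor, the best worst-case error of deterministic first-order methods, provided that the dimension exceeds twice the number of steps. The error is governed by a clock, which advances until the $L_i$-weighted mean squared age of the stored gradients equals one. A single accelerated average gradient method attains this error for all orders, without knowing the order in advance. A variant does so with asynchronous workers. If the order can be chosen, then the optimal complexity is governed by the power mean of the $L_i$ with exponent $1/3$.

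## 1 Introduction

Our subject is the minimization of a finite sum

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d .$$

Each $f_i$ is convex, and its gradient $g_i$ is Lipschitz with a known constant $L_i>0$. We write $w_i=L_i/n$ and $\bar L=\sum_i w_i$. We suppose that $f$ has a minimizer $\theta^*$, with value $f^*$, within distance $R$ of the starting point $\theta^{(0)}$.

The SAG method [13] stores one gradient $y_i$ per component, refreshes one of them per iteration, and moves along their average $a$. Glasmachers [3] studied it with round-robin order, an exactly initialized table, and a learning rate of order $1/(nL)$. His argument rests on the observation that a stale gradient is off by at most its Lipschitz constant times the distance traveled since its evaluation. Small steps keep the average of these errors under control.

This trades step size against staleness for one order and one method. We ask for the exact terms of that trade. Given any visiting order and any constants $L_i$, how much progress is possible, and which method achieves it?

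We use the following protocol. At time $0$ a method receives the values and gradients of all components at $\theta^{(0)}$. At each time $t=1,\dots,T-1$ it picks a point $\theta^{(t)}$ and receives the value and gradient of one component $j^{(t)}$ there. At time $T$ it outputs $\theta^{(T)}$. The *order* $j^{(1)},j^{(2)},\dots$ is either prescribed or chosen by the method. A method is *deterministic* if its choices are functions of the previous answers. We make no linear span assumption. A method without an initial pass is covered by prepending one.

The answer is given by a sequence $0=\sigma_0<\sigma_1<\dots$, which we call the *clock* of the order. Let $r_i<t$ be the last time before $t$ at which component $i$ was evaluated. Then $\sigma_t$ is the larger root of

$$\sum_{i=1}^n w_i\,(\sigma_t-\sigma_{r_i})^2=1. \tag{1}$$

Each evaluation resets one term to zero, which lets the clock advance. We prove the following statements. All hidden constants are universal, and the lower bounds concern deterministic methods in dimension $d\ge 2T+1$.

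* For every prescribed order the best worst-case error is $\Theta(R^2/\sigma_T^2)$. One method attains it online for all orders (Theorems 1 and 4).
* If component $i$ may be evaluated $N_i\ge1$ times, in any adaptive order, then the best worst-case error is $\Theta\big(R^2\sum_i w_i/N_i^2\big)$. Consequently, accuracy $\varepsilon$ costs
$$\Theta\Big(n+nR\sqrt{L_{1/3}/\varepsilon}\Big)\ \text{evaluations},\qquad L_{1/3}=\Big(\frac1n\sum_{i=1}^n L_i^{1/3}\Big)^3$$
(Corollary 6).
* The optimal error remains $\Theta(R^2/\sigma_T^2)$ if each gradient is delivered only at the next visit of its component, as happens with asynchronous workers (Theorem 7).

We also give linear rates for strongly convex problems. Their exponents match up to a constant factor under conditions stated below.

Deterministic SAG goes back to the incremental aggregated gradient method [1]. Linear rates in terms of the largest delay are given in [4, 15, 18]. Methods that adapt to the observed delays appear in [11, 17]. These rates are not accelerated.

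Woodworth and Srebro [16] proved that for equal constants no deterministic method beats accelerated gradient descent, which needs $\mathcal O(nR\sqrt{\bar L/\varepsilon})$ evaluations. This is the special case $L_i\equiv L$ of our count. With unequal constants the picture changes. For $w_i=i^{-3}$, the factor $n$ in front of $R/\sqrt\varepsilon$ drops to order $(\log n)^{3/2}$.

Gradient sliding [6, 8] treats two terms with separate budgets. A recursive version for more terms [7] has constants that grow with their number. Randomized methods reach $\tilde{\mathcal O}(n+\sum_i\sqrt{w_i/\mu})$ evaluations on $\mu$-strongly convex problems [5]. This does not conflict with our lower bounds, because there the problem is fixed before the order is drawn. Optimal time complexities for parallel stochastic methods, under a smoothness assumption on $f$ alone, are studied in [14]. We are not aware of earlier matching bounds for individual orders, or for deterministic methods with arbitrary $n$ and $L_i$.

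## 2 Analysis of an average gradient method driven by the clock

Fix $T$. A *gap* of component $i$ is a pair $I=(p,q)$ of consecutive elements of $\{0\}\cup\{0<t<T: j^{(t)}=i\}\cup\{T\}$. It has weight $w_I=w_i$ and length $|I|=\sigma_q-\sigma_p$. Sums over $I$ run over the gaps of all components. In this notation (1) reads

$$\sum_{I=(p,q):\ p<t\le q} w_I\,(\sigma_t-\sigma_p)^2=1\qquad(1\le t\le T). \tag{2}$$

Put $A_t=\sigma_t^3$. For $r\le t$ define the affine map

$$e_r^{(t)}(u)=A_t(\theta^{(t)}-u)-A_r(\theta^{(r)}-u).$$

The method starts from $r_i=0$, $y_i=g_i(\theta^{(0)})$, $a=\frac1n\sum_i y_i$ and $v=0$. At time $t\ge1$ it performs three steps.

1. Compute $\sigma_t$ from (1), and set $v\leftarrow v+(A_t-A_{t-1})\,a$.
2. Let $z^{(t)}$ be the solution $z$ of
$$120\,\sigma_t\,(z-\theta^{(0)})+v+\frac{8}{A_t}\sum_{i=1}^n w_i\,(A_t-A_{r_i})\,e^{(t-1)}_{r_i}(z)=0, \tag{3}$$
and set $\theta^{(t)}=\theta^{(t-1)}+(1-A_{t-1}/A_t)(z^{(t)}-\theta^{(t-1)})$.
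3. With $j=j^{(t)}$ and $\Delta=g_j(\theta^{(t)})-y_j$, set
$$v\leftarrow v+(A_t-A_{r_j})\frac{\Delta}{n},\qquad a\leftarrow a+\frac\Delta n,\qquad y_j\leftarrow y_j+\Delta,\qquad r_j\leftarrow t.$$

From $A_t-A_r\le3\sigma_t^2(\sigma_t-\sigma_r)$ and (1) we get

$$\frac8{A_t}\sum_i w_i(A_t-A_{r_i})^2\le72\,\sigma_t. \tag{4}$$

Hence the coefficient of $z$ in (3) is a scalar of size at least $48\sigma_t$. After expanding the products, (1) and (3) involve a fixed number of sums over $i$, and each of these changes in one term per iteration. An iteration therefore costs one gradient and $\mathcal O(d)$ operations, with $\mathcal O(nd)$ memory. The method does not use $R$, $T$, or the future of the order.

Evaluating gradients at an averaged iterate and correcting by a gradient difference is a known route to acceleration [2, 9]. The proof below uses an estimate sequence in the sense of Nesterov [12]. The new ingredients are the clock and the sum in (3).

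**Theorem 1.** *For every order, every dimension and every $T\ge1$, the method satisfies*

$$f(\theta^{(T)})-f^*\le \frac{80R^2}{\sigma_T^2}.$$

*Proof.* Let $\rho$ be the maximum of $R$ and of $\|z^{(t)}-\theta^*\|$ over $t\le T$. All iterates up to time $T$ lie within distance $\rho$ of $\theta^*$.

Call a gap $I=(p,q)$ of component $i$ *closed* once $g_i(\theta^{(q)})$ has entered the table, and put

$$h_I(u)=(A_q-A_p)\big[f_i(\theta^{(q)})+\langle g_i(\theta^{(q)}),u-\theta^{(q)}\rangle\big]\le(A_q-A_p)f_i(u).$$

With the state after step 2 or step 3 at time $t$ we associate the quadratic function

$$W(u)=60\sigma_t\|u-\theta^{(0)}\|^2+\frac1n\sum_{I\text{ closed}}h_I(u)-\frac1n\sum_i\Big[A_{r_i}f_i(\theta^{(r_i)})+\langle y_i,e^{(t)}_{r_i}(u)\rangle+\frac{4L_i}{A_t}\|e^{(t)}_{r_i}(u)\|^2\Big].$$

At time $0$ we set $W=0$. By (4), $W$ is strongly convex with constant $48\sigma_t$.

*Steps 1 and 2 do not decrease $\min W$.* The updates maintain the identity

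$$v=\frac1n\sum_{I\text{ closed}}\nabla h_I+\frac1n\sum_i(A_t-A_{r_i})\,y_i .$$

The definition of $\theta^{(t)}$ gives $e_r^{(t)}(z^{(t)})=e_r^{(t-1)}(z^{(t)})$. Hence (3) states that the gradient of the new $W$ vanishes at $z^{(t)}$. At this point the new $W$ is at least as large as the old one, because $\sigma_t$ and $A_t$ have not decreased and the $e$-terms are unchanged. Thus $\min W$ does not decrease.

*Step 3 lowers $W$ by at most $2w_I|I|^3\rho^2$ at every $u$,* where $I=(r,t)$, with $r=r_j$, is the gap being closed. Write $g=g_j(\theta^{(t)})$ and $e=e_r^{(t)}(u)$. Since $e_t^{(t)}=0$, the change of $nW(u)$ equals

$$A_r\big[f_j(\theta^{(r)})-f_j(\theta^{(t)})\big]+(A_t-A_r)\langle g,u-\theta^{(t)}\rangle+\langle y_j,e\rangle+\frac{4L_j}{A_t}\|e\|^2 ,$$

with $y_j$ the old table entry. Smoothness and convexity give [12, Theorem 2.1.5]

$$f_j(\theta^{(r)})-f_j(\theta^{(t)})\ge\langle g,\theta^{(r)}-\theta^{(t)}\rangle+\frac{\|\Delta\|^2}{2L_j}.$$

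Moreover, $A_r(\theta^{(r)}-\theta^{(t)})+(A_t-A_r)(u-\theta^{(t)})=-e$. So the change is at least

$$\frac{A_r}{2L_j}\|\Delta\|^2-\langle\Delta,e\rangle+\frac{4L_j}{A_t}\|e\|^2\ \ge\ \Big(A_r-\frac{A_t}8\Big)\frac{\|\Delta\|^2}{2L_j}. \tag{5}$$

If $\sigma_r\ge\sigma_t/2$, this is nonnegative. Otherwise $A_t/8\le(\sigma_t-\sigma_r)^3$, and $\|\Delta\|\le2L_j\rho$ yields the claim.

*Conclusion.* After step 2 at time $T$ we have $W(\theta^*)\ge\min W+24\sigma_T\|z^{(T)}-\theta^*\|^2$. For the analysis only, apply step 3 to all $n$ components. Now all gaps are closed and all $e$-terms vanish, so

$$W(\theta^*)\le60\sigma_TR^2-A_T\big(f(\theta^{(T)})-f^*\big).$$

By Lemma 2(a) below, all applications of step 3 together have cost at most $6\sigma_T\rho^2$. Dividing by $\sigma_T$ we obtain

$$24\|z^{(T)}-\theta^*\|^2+\sigma_T^2\big(f(\theta^{(T)})-f^*\big)\le60R^2+6\rho^2. \tag{6}$$

The same inequality holds with any $t\le T$ in place of $T$ on the left. Hence $\rho=R$ or $24\rho^2\le60R^2+6\rho^2$. In both cases $6\rho^2\le20R^2$, and (6) proves the theorem. $\square$

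The next lemma shows that the greedy rule (1) is, up to a constant, as good as any clock chosen with knowledge of the whole order. For a nondecreasing sequence $\tau_0,\dots,\tau_T$ write $|I|_\tau=\tau_q-\tau_p$. Define

$$\Gamma=\min\Big\{\sum_I w_I|I|_\tau^3\ :\ 0=\tau_0\le\tau_1\le\dots\le\tau_T=1\Big\}.$$

**Lemma 2.** *(a) If a nondecreasing sequence $\tau$ satisfies (2) with "$\le$" in place of "$=$", then $\sum_Iw_I|I|_\tau^3\le3(\tau_T-\tau_0)$.*

*(b) It holds $\Gamma/3\le\sigma_T^{-2}\le9\,\Gamma$.*

*Proof.* (a) For $I=(p,q)$ we have $|I|_\tau^3\le3\sum_{p<t\le q}(\tau_t-\tau_p)^2(\tau_t-\tau_{t-1})$. Multiply by $w_I$, sum over $I$, and exchange the sums.

(b) Inserting $\tau=\sigma/\sigma_T$ and using (a) gives $\Gamma\le3/\sigma_T^2$. Conversely, let $\tau$ attain $\Gamma$. Multiply (2) by $\tau_t-\tau_{t-1}$ and sum over $t$. Hölder's inequality and (a) give

$$1\le\sum_Iw_I|I|^2\,|I|_\tau\le(3\sigma_T)^{2/3}\,\Gamma^{1/3}.\qquad\square$$

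Restarts turn Theorem 1 into a linear rate.

**Corollary 3.** *Let $f$ be strongly convex with known constant $\mu$, and let $G=\max_I|I|$. For every order, a restarted version of the method outputs at time $T$ a point $\theta$ with*

$$\|\theta-\theta^*\|^2\le2^{\,1-\sigma_T/(94\mu^{-1/2}+G)}\,\|\theta^{(0)}-\theta^*\|^2 .$$

*Proof.* A phase starts at a time $t_0$ at which all gradients at the current point are known. It runs the method with a fresh clock $\sigma'$ until the first time $t_1$ with $\sigma'_{t_1}\ge18/\sqrt\mu$. By Theorem 1 and strong convexity this halves the squared distance to $\theta^*$. The point is then held fixed until every component has been evaluated there, which starts the next phase. The output is the starting point of the current phase.

Let $t_0<t<t_1$. The original clock satisfies the hypothesis of Lemma 2(a) for the gaps truncated to $[t_0,t]$. The value of $\Gamma$ for this window is therefore at most $3/(\sigma_t-\sigma_{t_0})^2$. Lemma 2(b) then gives $\sigma_t-\sigma_{t_0}\le\sqrt{27}\,\sigma'_t\le94/\sqrt\mu$.

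The remainder of the phase, from time $t_1-1$ on, lies within a single gap. So every phase, including the unfinished last one, advances $\sigma$ by at most $94/\sqrt\mu+G$. $\square$

If $G=\mathcal O(\mu^{-1/2})$, then the exponent is of order $\sqrt\mu\,\sigma_T$. This holds for every order when $\mu\le\min_iw_i$, since $w_I|I|^2\le1$. It also holds for round robin with $L_i\equiv L$. There, at least half of the components are not refreshed inside any window of $\lceil n/2\rceil$ steps, so that $G\le2\sqrt{2/L}$.

## 3 Analysis of arbitrary deterministic methods

We now show that no deterministic method can outrun the clock.

**Theorem 4.** *Fix $L_1,\dots,L_n$ and a deterministic method that always stops at a time $T$ with $2T+1\le d$. The order and $T$ may be chosen adaptively. Let $\sigma_T$ denote the clock of the order that is actually used.*

*(a) Suppose that $\sigma_T\le s$ in every run. For every $R>0$ there are convex quadratic components with constants $L_i$ such that $\|\theta^{(0)}-\theta^*\|\le R$ and*

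$$f(\theta^{(T)})-f^*\ge\frac{R^2}{10040\,s^2}.$$

*(b) For every $0<\mu\le\bar L/2$ there are convex quadratic components with constants $L_i$ such that $f$ is $\mu$-strongly convex and*

$$\|\theta^{(T)}-\theta^*\|^2\ge\tfrac15\exp\big(-142\sqrt\mu\,\sigma_T\big)\,\|\theta^{(0)}-\theta^*\|^2>0 .$$

For a prescribed order and horizon we may take $s=\sigma_T$. Then (a) matches Theorem 1, even for methods that know the whole order in advance.

We use the classical resisting oracle [10, 12], together with the idea of [16] to place couplings in components that are not being evaluated. Our couplings are not the links of one chain. Each gap couples all directions created during its lifetime, so that all time scales contribute at once.

*Proof.* Let $\theta^{(0)}=0$. We assign to each time $0\le t\le T$ the mass

$$m_t=\sum_{I\text{ ends at }t}w_I|I|^3+\begin{cases}\sigma_{t+1}-\sigma_t&\text{if }t<T,\\ \sigma_T&\text{if }t=T.\end{cases} \tag{7}$$

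By Lemma 2(a) the total mass $m$ is at most $5\sigma_T$. For $t<T$, the mass $m_t$ is determined by $j^{(1)},\dots,j^{(t)}$.

Let $u_0,\dots,u_T$ be orthonormal vectors, to be chosen below, and use the coordinates $\xi_t=\langle u_t,\theta\rangle/\sqrt{m_t}$. For a gap $I=(p,q)$ let $\bar\xi_I$ be the mass-weighted mean of $\xi_p,\dots,\xi_q$. Put

$$V_I(\xi)=\sum_{t=p}^qm_t(\xi_t-\bar\xi_I)^2=\frac{\sum_{p\le k<l\le q}m_km_l(\xi_k-\xi_l)^2}{m_p+\dots+m_q},\qquad E(\xi)=\sum_Iw_IV_I(\xi). \tag{8}$$

Fix $\gamma>0$, and let $\mu=0$ in case (a). The components are

$$f_i(\theta)=\frac{L_i}8\Big[m_0(\xi_0-\gamma)^2+\sum_{I\text{ gap of }i}V_I(\xi)\Big]+\frac{\mu L_i}{2\bar L}\|\theta\|^2 .$$

Each $V_I$ is the squared norm of an orthogonal projection of $\theta$ onto a subspace of $\operatorname{span}(u_p,\dots,u_q)$. Each $u_t$ occurs in at most two terms of the bracket. Hence the Hessian of the bracket has norm at most $4$, and $f_i$ is convex with $L_i$-Lipschitz gradient. Since $m_0=\sigma_1$ and $\bar L\sigma_1^2=1$,

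$$f(\theta)=\frac18\Big[\frac{(\xi_0-\gamma)^2}{\sigma_1}+E(\xi)\Big]+\frac\mu2\|\theta\|^2. \tag{9}$$

We build this problem while the method runs. Let $u_0$ be any unit vector. The answers at time $0$ depend only on $u_0$ and $m_0$. When the method names $\theta^{(t)}$, we choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $\theta^{(1)},\dots,\theta^{(t)}$. This is possible because $d\ge2T+1$.

The coordinates $\xi_t,\dots,\xi_T$ of $\theta^{(t)}$ then vanish. For $t<T$, the gaps of $j^{(t)}$ that start at time $t$ or later therefore contribute neither to the value nor to the gradient at $\theta^{(t)}$. Its other gaps end by time $t$ and involve only vectors and masses that are already fixed. So every answer can be given on time and agrees with the final problem. The output satisfies $\xi_T=0$.

(a) Take $\gamma^2=R^2/(5s)$. The point $\theta^*=\gamma\sum_t\sqrt{m_t}\,u_t$ has value $0$ and squared norm $\gamma^2m\le R^2$. Lemma 5 below and $\sigma_1\le\sigma_T$ give

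$$f(\theta^{(T)})\ge\frac1{8\sigma_T}\Big[(\xi_0-\gamma)^2+\frac{\xi_0^2}{250}\Big]\ge\frac{\gamma^2}{2008\,\sigma_T}\ge\frac{R^2}{10040\,s^2}.$$

(b) The minimizer lies in the span of the $u_t$. Let $\xi$ now denote its coordinates. By (8), $E(\xi)=\sum_{k<l}c_{kl}(\xi_k-\xi_l)^2$ with $c_{kl}\ge0$ and $c_{k,k+1}>0$.

Clipping the coordinates to $[0,\gamma]$, and then to $[0,\xi_0]$, does not increase (9). By uniqueness, $0\le\xi_t\le\xi_0\le\gamma$. If $\xi_t=0$ for some $t\ge1$, then stationarity in $\xi_t$ forces $\xi_{t-1}=0$. Stationarity in $\xi_0$ excludes $\xi_0=0$. So all $\xi_t$ are positive.

The derivative of (9) in the direction $(1/\xi_t)_t$ vanishes:

$$\frac14\sum_{k<l}c_{kl}\frac{(\xi_k-\xi_l)^2}{\xi_k\xi_l}=\frac{\xi_0-\gamma}{4\sigma_1\xi_0}+\mu m\le5\mu\sigma_T .$$

Since $(\ln x-\ln y)^2\le(x-y)^2/(xy)$, it follows that $E(\ln\xi)\le20\mu\sigma_T$. Lemma 5, applied to $\ln\xi$, gives $\ln(\xi_0/\xi_T)\le\sqrt{5000\mu}\,\sigma_T\le71\sqrt\mu\,\sigma_T$. Finally, $\|\theta^{(T)}-\theta^*\|^2\ge m_T\xi_T^2\ge\sigma_T\xi_T^2$, while $\|\theta^*\|^2\le5\sigma_T\xi_0^2$. $\square$

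It remains to prove the key inequality. A sequence $\xi$ could try to avoid the penalties $V_I$ by changing only near the ends of long gaps. The lemma shows that this gains at most a constant factor, however many time scales the order has.

**Lemma 5.** *For every order, with the masses (7), every $\xi\in\mathbb R^{T+1}$ satisfies*

$$(\xi_T-\xi_0)^2\le250\,\sigma_T\,E(\xi).$$

*Proof.* We may assume $\xi_T>\xi_0$.

*Reduction to monotone sequences.* Let $\zeta$ be the isotonic regression of $\xi$, that is, the nondecreasing sequence minimizing $\sum_tm_t(\xi_t-\zeta_t)^2$. Consider a maximal block on which $\zeta$ is constant. Slightly lowering $\zeta$ on an initial part of the block, or raising it on a final part, preserves monotonicity. Hence the weighted mean of $\xi$ is at least the value of $\zeta$ on every initial part, and at most this value on every final part. On the whole block the two agree. In particular, $\zeta_T-\zeta_0\ge\xi_T-\xi_0$.

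We claim that $V_I(\zeta)\le V_I(\xi)$ for every $I=(p,q)$. This is clear if $\{p,\dots,q\}$ lies in one block. Otherwise, replace $\xi$ by its weighted mean on each intersection of $\{p,\dots,q\}$ with a block, which does not increase $V_I$. The result is at most $\zeta$ on the first piece, equals $\zeta$ on the inner pieces, and is at least $\zeta$ on the last piece. Its pairwise differences thus dominate those of $\zeta$, and (8) proves the claim.

From now on $\xi$ is nondecreasing. Write $D=\xi_T-\xi_0$ and $E=E(\xi)$.

*Splitting the increment.* Multiply (2) by $\xi_t-\xi_{t-1}$ and sum over $t$. Writing $x_t=\sigma_t-\sigma_p$ within the gap $I=(p,q)$, summation by parts gives

$$D=\sum_Iw_I\sum_{t=p+1}^qx_t^2(\xi_t-\xi_{t-1})=\sum_Iw_I\sum_{t=p}^{q-1}(x_{t+1}^2-x_t^2)(\xi_q-\xi_t).$$

Put $\delta_I=\xi_q-\bar\xi_I\ge0$, so that $\xi_q-\xi_t=\delta_I+(\bar\xi_I-\xi_t)$. Since $m_t\ge x_{t+1}-x_t$,

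$$\sum_{t=p}^{q-1}\frac{(x_{t+1}^2-x_t^2)^2}{m_t}\le\sum_{t=p}^{q-1}(x_{t+1}-x_t)(x_{t+1}+x_t)^2\le\frac43|I|^3 .$$

Two applications of the Cauchy–Schwarz inequality and Lemma 2(a) yield

$$D\le\sum_Iw_I|I|^2\delta_I+\sum_Iw_I\sqrt{\tfrac43|I|^3V_I}\ \le\ \sum_Iw_I|I|^2\delta_I+2\sqrt{\sigma_TE}. \tag{10}$$

*The end values.* For $t\ge1$ define the maximal slope

$$M_t=\max_{k<t}\frac{\xi_t-\xi_k}{m_{k+1}+\dots+m_t}.$$

If $\delta_I>0$, let $k$ be the largest index with $\xi_k<\xi_q-\delta_I/2$. Then $p\le k<q$, because $\xi_p\le\bar\xi_I$. With $\tilde m=m_{k+1}+\dots+m_q$ we have $V_I\ge\tilde m\delta_I^2/4$ and $M_q\ge\delta_I/(2\tilde m)$. Therefore

$$\delta_I^3\le8\,V_IM_q. \tag{11}$$

We bound the slopes with the classical rising sun argument. For $\lambda>0$, take the largest $t$ with $M_t>\lambda$ and an index $k$ attaining $M_t$. Remove $\{k+1,\dots,t\}$ and repeat among the indices up to $k$. The removed sets are disjoint and cover $\{t:M_t>\lambda\}$. Each has mass less than $(\xi_t-\xi_k)/\lambda$, so their total mass is at most $D/\lambda$.

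Together with (7) this gives

$$\sum_{I=(p,q)}w_I|I|^3\sqrt{M_q}\le\sum_{t\ge1}m_t\sqrt{M_t}\le\int_0^\infty\min\{m,\,D/x^2\}\,dx=2\sqrt{mD}\le\sqrt{20\,\sigma_TD}.$$

By (11) and Hölder's inequality,

$$\sum_Iw_I|I|^2\delta_I\le2\sum_I(w_IV_I)^{1/3}\big(w_I|I|^3\sqrt{M_q}\big)^{2/3}\le2\,(20\,\sigma_TED)^{1/3}.$$

Insert this into (10) and set $x=\sigma_TE/D^2$. We obtain $1\le2(20x)^{1/3}+2\sqrt x$. The right-hand side is increasing and is below $0.99$ at $x=1/250$. Hence $x>1/250$. $\square$

## 4 Analysis of the best order and of delayed gradients

We first optimize over the order. Evaluation counts include the initial pass.

**Corollary 6.** *Consider deterministic methods with adaptive order, in a dimension exceeding twice the number of evaluations.*

*(a) If component $i$ is evaluated at most $N_i$ times, for integers $N_i\ge1$, then the optimal worst-case error is $\Theta\big(R^2\sum_iw_i/N_i^2\big)$.*

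*(b) The optimal number of evaluations for error $\varepsilon$ is $\Theta\big(n+nR\sqrt{L_{1/3}/\varepsilon}\big)$.*

*(c) Let $f$ be strongly convex with known constant $\mu\le\bar L/2$, and let $\varepsilon\le1/25$. To reduce $\|\theta-\theta^*\|^2$ by the factor $\varepsilon$,*

$$\mathcal O\Big(\big(n+n\sqrt{L_{1/3}/\mu}\big)\log\tfrac1\varepsilon\Big)\ \text{evaluations suffice, and}\quad \Omega\Big(n+n\sqrt{L_{1/3}/\mu}\,\log\tfrac1\varepsilon\Big)\ \text{are needed.}$$

*These bounds match if $\mu\le L_{1/3}$.*

*Proof.* Put $Q=\sum_iw_i/N_i^2$. Component $i$ has at most $N_i$ gaps, whose $\tau$-lengths in the definition of $\Gamma$ add up to one. By convexity $\Gamma\ge Q$, and Lemma 2 gives $\sigma_T^2\le3/Q$ for every admissible order.

Conversely, sort the fractions $k/N_i$, for $1\le k<N_i$ and all $i$, and visit the components in this order. Using the sorted fractions as $\tau$ shows $\Gamma\le Q$, hence $\sigma_T^{-2}\le9Q$. Theorems 1 and 4(a) now prove (a).

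Let $S=(\sum_iw_i^{1/3})^3=n^2L_{1/3}$. Hölder's inequality gives $S\le Q\,(\sum_iN_i)^2$. Applied to the actual counts, this shows that every run with at most $N$ evaluations has $\sigma_T\le N\sqrt{3/S}$. Theorem 4 and $N\ge n$ yield the lower bounds in (b) and (c).

For the upper bounds choose $N_i=\lceil N(w_i/S)^{1/3}\rceil$. This uses at most $n+N$ evaluations and gives $Q\le S/N^2$, so the error is at most $720\,SR^2/N^2$. This proves (b). With $N^2=2880\,S/\mu$ the squared distance to $\theta^*$ is halved, and repetition proves (c). $\square$

Thus component $i$ should be visited with frequency proportional to $L_i^{1/3}$.

Part (a) also determines how far deterministic gradient sliding extends. On its own, the term $f_i/n$ requires on the order of $N_i^*=R\sqrt{w_i/\varepsilon}$ gradients. Suppose that all $N_i^*\ge1$. Budgets $N_i=\lceil KN_i^*\rceil$, with $K\ge1$, give the optimal error $\Theta(n\varepsilon/K^2)$. So an overhead $K$ of order $\sqrt n$ is necessary and sufficient, whatever the constants $L_i$ are.

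We finally turn to asynchronous computation, where worker $i$ holds $f_i$. The initial pass is unchanged. At time $t\ge1$, worker $j^{(t)}$ returns the result of its previous job, if there is one, and is handed the point $\theta^{(t)}$. Information only arrives later than before, so Theorem 4 remains valid. The matching upper bound also survives.

**Theorem 7.** *In the asynchronous protocol, a variant of the method satisfies $f(\theta^{(T)})-f^*\le6\cdot10^5\,R^2/\sigma_T^2$ for every order and every $T$. It has the same iteration cost and does not use $R$, $T$, or the future of the order.*

*Proof.* For worker $i$ let $r_i$ be the time index of the point at which $y_i$ was computed, and let $r_i'\ge r_i$ be that of its pending job. Initially $r_i=r_i'=0$, so the first delivery is a gradient that is already known. We make three changes.

* The clock is defined by (1) with these $r_i$. We call it $\tau$ and put $A_t=\tau_t^3$. It is nondecreasing, and $\tau_1>0$.
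* In (3), the factor $120\sigma_t$ becomes $400\tau_t$. The sum contains one term for $r_i$ and one for $r_i'$.
* Step 3 uses $\Delta=g_j(\theta^{(r_j')})-y_j$. It updates $v$, $a$ and $y_j$ as before, and then sets $r_j\leftarrow r_j'$ and $r_j'\leftarrow t$.

In $W$, replace $60\sigma_t$ by $200\tau_t$, and $\|e_{r_i}^{(t)}\|^2$ by $\|e_{r_i}^{(t)}\|^2+\|e_{r_i'}^{(t)}\|^2$. Inequality (4) holds for both sets of indices, so $W$ is strongly convex with constant $256\tau_t$. The identity for $v$ and the argument for steps 1 and 2 are unchanged.

Step 3 closes the gap $I=(r,r')$, where $r=r_j$ and $r'=r'_j$. Write $g=g_j(\theta^{(r')})$ and abbreviate $e_r=e_r^{(t)}(u)$, $e_{r'}=e_{r'}^{(t)}(u)$. The term $\|e_{r'}\|^2$ is present both before and after the step, so $nW(u)$ changes by

$$h_I(u)-A_{r'}f_j(\theta^{(r')})+A_rf_j(\theta^{(r)})-\langle g,e_{r'}\rangle+\langle y_j,e_r\rangle+\frac{4L_j}{A_t}\|e_r\|^2 .$$

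As in Theorem 1, the first three terms add up to at least $A_r\|\Delta\|^2/(2L_j)-\langle g,e_r-e_{r'}\rangle$. We arrive at (5) with $e=e_r$. Hence the loss is at most $2w_j(\tau_t-\tau_r)^3\rho^2$.

At time $T$ we close all gaps by applying step 3 twice to every worker, again only for the analysis. Each difference $\tau_t-\tau_r$ that occurs is the total $\tau$-length of at most two consecutive gaps, and each gap occurs twice. Lemma 2(a) applies to $\tau$, because $r_i\le r_i'$. With $(x+y)^3\le4(x^3+y^3)$ we get

$$\sum w_j(\tau_t-\tau_r)^3\le8\sum_Iw_I|I|_\tau^3\le24\,\tau_T, \tag{12}$$

where the first sum runs over all applications of step 3. Inequality (6) becomes

$$128\|z^{(T)}-\theta^*\|^2+\tau_T^2\big(f(\theta^{(T)})-f^*\big)\le200R^2+48\rho^2 .$$

As before this gives $\rho^2\le\frac52R^2$, and hence $f(\theta^{(T)})-f^*\le320R^2/\tau_T^2$.

It remains to compare the clocks. Multiply the equation defining $\tau_t$ by $\sigma_t-\sigma_{t-1}$ and sum over $t$. Let $I^-$ be the preceding gap of the same component, with length zero if there is none. Hölder's inequality, Lemma 2(a) and (12) give

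$$\sigma_T\le\sum_Iw_I|I|\,\big(|I^-|_\tau+|I|_\tau\big)^2\le(3\sigma_T)^{1/3}(24\tau_T)^{2/3}.$$

Thus $\sigma_T^2\le1728\,\tau_T^2$, which proves the claim. $\square$

For example, let worker $i$ need time $c_i$ per gradient, and let a wall-clock time $H\ge\max_ic_i$ be available after the initial pass. Every method has $N_i\le3H/c_i$, so Corollary 6(a) gives a lower bound. If the workers never idle, then wall-clock time divided by $H$ is admissible in the definition of $\Gamma$, and $\Gamma\le\sum_iw_ic_i^2/H^2$. The optimal deterministic error in high dimension is therefore

$$\Theta\Big(\frac{R^2}{H^2}\cdot\frac1n\sum_{i=1}^nL_ic_i^2\Big).$$

For equal constants, the rate depends on the root mean square of the computing times rather than on their maximum.

## 5 Discussion and Conclusion

The small-step analysis of [3] limits the average age of the stored gradients, weighted by their Lipschitz constants. For accelerated methods the right quantity is the weighted mean *squared* age. Holding it constant defines a clock, and this clock determines the worst-case value of every order up to a universal factor. Neither advance knowledge of the order nor immediate delivery of the gradients is worth more than a constant.

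The clock is computed during the run and does not depend on the gradients. If $R$ is known, then stopping as soon as $\sigma_t^2\ge80R^2/\varepsilon$ guarantees accuracy $\varepsilon$, however irregular the order has been.

The results have limits. The constants are far from sharp, and we make no claim about practical performance. The method needs the $L_i$ and an initial pass. The lower bounds concern deterministic methods in dimension at least $2T+1$, and the hard problem depends on the order. For strongly convex problems with a prescribed order, the exponents in Corollary 3 and Theorem 4(b) match only when no gap is much longer than $\mu^{-1/2}$ on the clock. We leave open the optimal linear rate for orders that neglect weak components for longer than this.
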